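# All or Nothing: The optimal perspective relaxation as a statistical estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal perspective relaxation of $\ell_0$-penalized least squares is a semidefinite program, proposed by Dong, Chen and Linderoth both as a lower bound and as a variable selection method. We ask what it selects, and what it estimates when it is not exact. For almost all data it either solves the $\ell_0$ problem or sets no coefficient to zero. For Gaussian designs with $p/n\to\alpha\in(0,1)$, we describe its solution by an explicit smooth thresholding rule applied to the signal plus Gaussian noise. This yields the limits of the optimal value, the risk, the selection error rates and the optimal perspective parameters. The description is correct when an explicit stability number is below one, and incorrect when that number is above one. Both cases occur. The first holds, at every aspect ratio and penalty level, for all sufficiently sparse signals and all centered Gaussian signals.

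**Keywords** Sparse linear regression · perspective relaxation · semidefinite programming · exact asymptotics

**Mathematics Subject Classification** 90C22, 62J07, 60B20

## 1 Introduction

Let $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$ and $\lambda>0$, and suppose that $Q=X^TX\succ0$. We are concerned with a relaxation of the best subset problem
$$\zeta_{L0}:=\min_b\ \tfrac12\|Xb-y\|^2+\lambda\|b\|_0. \tag{$L_0$}$$
Dong, Chen and Linderoth [7] showed that each $\delta\ge0$ with $Q\succeq\operatorname{diag}(\delta)$ gives a perspective relaxation of $(L_0)$, which is least squares with a minimax concave penalty (MCP) [19]. The best of these relaxations is
$$\begin{aligned}\zeta_{SDP}:=\min_{b,B,z}\ & F(b,B,z):=\tfrac12\|Xb-y\|^2+\tfrac12\langle Q,B-bb^T\rangle+\lambda\sum_i z_i\\ \text{s.t. }& B\succeq bb^T,\qquad \begin{bmatrix}z_i&b_i\\ b_i&B_{ii}\end{bmatrix}\succeq0\quad\forall i.\end{aligned}\tag{SDP}$$
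They interpret $z_i$ as an inclusion probability, and leave the statistical behavior of the solution $(b^*,B^*,z^*)$ for future study.

Later theory has concentrated on the strength of the bound. The relaxation is equivalent to Shor's relaxation [10] and, in constrained ridge form, to a sparsity-cone relaxation [11]. It can be strengthened by rank-one inequalities [1]. For Gaussian designs and $k$-sparse signals, Dong [6] transferred to it the exact recovery guarantee of [15], which needs at least order $k\log p$ samples. Cifuentes and Li [5] show that a related relaxation has vanishing gap when $n\gg k^2\log p$. These results do not describe the solution when a substantial gap remains.

In statistics, exact limits with $n$ proportional to $p$ are known for the lasso [2], for other convex penalties [18], and for convex problems whose variable has a fixed number of columns [20]. For nonconvex penalties there are replica predictions [16] and descriptions of certain stationary points [13]. These results do not cover (SDP), whose matrix variable has growing size and whose induced penalty on $b$ is nonconvex, nonseparable and dependent on $X$. We therefore ask two questions.

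1. Which variables does (SDP) select when it is not exact?
2. What are its value and the distribution of its solution when $n$, $p$ and $k$ are proportional?

Section 2 answers the first question for almost all data: it selects every variable. Section 3 introduces a scalar thresholding rule and a stability number $S$. Section 4 proves our main result, that this rule answers the second question if $S<1$ and fails if $S>1$. Section 5 gives consequences for selection and rounding.

The closest precedent for the form of our answer is the cavity prediction of Javanmard, Montanari and Ricci-Tersenghi [12] for semidefinite relaxations of synchronization. Our proof uses Bolthausen's iteration [3], an adaptive exposure of the design in the spirit of Lu [14], and Celentano's idea of applying a Gaussian comparison after the iteration [4]. Building semidefinite solutions from Gaussian vectors is familiar from, for example, [8].

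Throughout, $\Sigma=B-bb^T$, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. At an optimum of (SDP), $z_i=b_i^2/B_{ii}\in[0,1]$, with $0/0=0$. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

## 2 An All-or-Nothing Property

A fixed MCP estimator sets coefficients exactly to zero, and $b^*$ is an MCP estimator for the optimal $\delta$. Optimizing $\delta$ nevertheless destroys sparsity unless it closes the gap.

**Theorem 1.** *Let $n\ge p\ge2$ and $\lambda>0$. For Lebesgue almost every $(X,y)$, (SDP) has a unique solution, and one of the following holds:*

1. *$B^*=b^*b^{*T}$, and $b^*$ solves $(L_0)$;*
2. *$b_i^*\ne0$ and $0<z_i^*<1$ for every $i$.*

*Proof.* Put $c=X^Ty$. The map $(X,y)\mapsto(Q,c)$ is a submersion where $X$ has full rank, so it suffices to treat almost every $(Q,c)$. The minimum of $\frac12\langle Q,B\rangle-c^Tb+\lambda\sum z_i$ is attained and is concave in $(Q,c)$. Every optimal $(B/2,-b)$ is a supergradient, so the solution is unique almost everywhere, in every dimension. If $\Sigma=0$, then $z$ is binary and the first alternative holds.

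By symmetry it remains to exclude that $\Sigma\ne0$ and $z_p\in\{0,1\}$. All sets below are semialgebraic, hence measurable. Let primes denote deletion of the last coordinate, and let $(a,a_0)$ be the last column of $Q$. Write $\Sigma=VV^T$, where $V$ has last row $v^T$ and remaining rows $V'$. The terms of the objective involving $(b_p,v)$ are
$$\tfrac12a_0(b_p^2+\|v\|^2)+b_p(a^Tb'-c_p)+a^TV'v+\frac{\lambda b_p^2}{b_p^2+\|v\|^2}.\tag{1}$$

Suppose first that $(b_p,v)=0$. Then $\Sigma'\neq0$, and $(b',B',z')$ is optimal for the data $(Q',c')$. Varying $v$ with $b_p=0$ gives $\Sigma'a=0$. For almost every $(Q',c')$ the matrix $\Sigma'$ is determined, so $a$ lies in a proper subspace. By Fubini's theorem this case is null.

Suppose next that $(b_p,v)\ne0$. The last term of (1) is then smooth and at an extreme value, so its gradient vanishes. Thus $(b_p,v)$ minimizes the quadratic part:
$$b_p=(c_p-a^Tb')/a_0,\qquad v=-V'^Ta/a_0.\tag{2}$$
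Substituting (2) and omitting $\lambda z_p$ leaves, up to a constant, the $(p-1)$-variable problem with data
$$\tilde Q=Q'-aa^T/a_0,\qquad \tilde c=c'-ac_p/a_0.$$

We claim that $(b',B',z')$ solves this problem. Otherwise, extend a better point by (2) and move $(b,B,z)$ a fraction $\epsilon$ toward it. The objective without $\lambda z_p$ decreases linearly in $\epsilon$. Resetting $z_p=b_p^2/B_{pp}$ costs nothing if $z_p$ was $1$, and costs $O(\epsilon^2)$ if it was $0$. This contradicts optimality.

Now use $(\tilde Q,\tilde c,a,a_0,c_p)$ as coordinates. For almost every $(\tilde Q,\tilde c)$ the pair $(b',\Sigma')$ is determined. By (2), $z_p=0$ requires $c_p=a^Tb'$, while $z_p=1$ requires $\Sigma'a=0$ with $\Sigma'\ne0$. Both conditions define null sets. ∎

## 3 A Scalar Thresholding Rule

From now on,
$$y=X\beta^0+\nu\,\varepsilon,\qquad p/n\to\alpha\in(0,1),\qquad \nu>0.$$
The entries of $X$, $\varepsilon$ and $\beta^0$ are independent. They are distributed as $\mathcal N(0,1/n)$, $\mathcal N(0,1)$ and a fixed real random variable $\beta$, respectively.

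### 3.1 The Rule and Its Parameters

Given $\sigma,t>0$ and $\rho\in[0,1]$, define the following functions of an angle $\varphi\in(-\pi/2,\pi/2)$:
$$q=\sin^2\varphi,\qquad g=\frac{1+\sqrt{1+\sigma^{-2}\sin^22\varphi}}2,\qquad x=\frac{\sin\varphi\cos\varphi}{\sigma g},\qquad s=t\sigma g,$$
$$\eta=s\tan\varphi,\qquad \psi=\rho t\,x(1-q),\qquad \xi=\eta+\psi .$$
The rule will send an observation $\xi$ to the coefficient $\eta$ and the indicator value $q$. Directly from the definitions,
$$g(g-1)=g^2x^2=\frac{q(1-q)}{\sigma^2},\qquad g=\frac1{1-x^2},\qquad w:=\frac xt=\frac{\eta}{\eta^2+s^2},\qquad q=w\eta.\tag{3}$$
In particular $|x|<1$, $|\psi|\le t$, and $1\le g\le\bar g:=(1+\sqrt{1+\sigma^{-2}})/2$. Both $\eta$ and $\psi$ have the sign of $\xi$.

**Lemma 1.** *The map $\varphi\mapsto\xi$ is an increasing diffeomorphism onto $\mathbb R$. With primes denoting $d/d\xi$, we have $0<\eta'\le g$. If $\rho>0$, the last inequality is strict when $q\ne1/2$.*

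*Proof.* By scaling take $t=1$, and write $\dot f=\sigma g(1+x^2)\,df/d\varphi$. Differentiating $\sigma x/(1-x^2)=\frac12\sin2\varphi$ and using (3) gives
$$\begin{gathered}\dot x=(1-2q)(1-x^2),\qquad \dot q=2\eta(1-q)(1+x^2),\qquad \dot g=2xg(1-2q),\\ \dot\eta=(\eta^2+s^2)\bigl(1+x^2(3-4q)\bigr)>0,\qquad \dot\psi=\rho(1-q)(1-4q-x^2).\end{gathered}\tag{4}$$
Since $x^2(\eta^2+s^2)=q$,
$$\dot\xi=(1-\rho x^2)\dot\eta+\rho(1-2q)^2(1-x^2)\ge\dot\eta/g.$$
Finally, $\xi\to\pm\infty$ as $\varphi\to\pm\pi/2$. ∎

We regard all these quantities as functions of $\xi$. Let $Z\sim\mathcal N(0,1)$ be independent of $\beta$. For $\tau,\theta>0$ put
$$t=\sqrt{2\lambda/\theta},\qquad \xi=\beta+\tau Z,\qquad \Delta=\eta-\beta=\tau Z-\psi,\qquad \delta=2\lambda w^2=\theta(1-1/g).$$
We call $(\tau,\sigma,\theta,\rho)$, with $\rho\in(0,1]$, a *fixed point* if
$$\alpha\,\mathbf Eg^2=1,\qquad \alpha\,\mathbf Eg=1-\theta,\qquad \alpha\,\mathbf E\eta'=1-\theta/\rho,\qquad \tau^2=\nu^2+\alpha\,\mathbf E\Delta^2.\tag{5}$$
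At a fixed point, (3) gives
$$\theta=\alpha\mathbf E\,g(g-1)=\alpha\sigma^{-2}\,\mathbf E\,q(1-q).\tag{6}$$

**Proposition 1.** *A fixed point exists for all $\alpha,\lambda,\nu$ and every law of $\beta$.*

*Proof.* Let $\bar t=(2\lambda/(1-\sqrt\alpha))^{1/2}$, and consider the box
$$\nu\le\tau\le\frac{\nu+\bar t}{1-\sqrt\alpha},\qquad \sigma_-\le\sigma\le\sigma_+,\qquad 1-\sqrt\alpha\le\theta\le1-\alpha,\qquad 0\le\rho\le1.$$
Choose $\sigma_+$ so that $\alpha\bar g^2<1$ for $\sigma\ge\sigma_+$.

To choose $\sigma_-$, let $\sigma\le1$. On $\varphi\in[\pi/6,\pi/3]$ we have $g\ge\sqrt3/(4\sigma)$ and $0\le\xi\le4\bar t$, and $\eta$ increases by at least $t/2$. The density of $\xi$ is uniformly bounded below on $[0,4\bar t]$. Hence $\mathbf Eg^2\ge\mathbf Eg\eta'\ge c/\sigma$, uniformly in the other three parameters. We may therefore require $\alpha\mathbf Eg^2>1$ for $\sigma\le\sigma_-$.

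Apply Brouwer's theorem to the continuous map
$$(\tau,\sigma,\theta,\rho)\mapsto\Bigl(\sqrt{\nu^2+\alpha\mathbf E\Delta^2},\ \ \sigma\alpha\mathbf Eg^2,\ \ 1-\alpha\mathbf Eg,\ \ \frac{\theta}{\theta+\alpha\mathbf E(g-\eta')}\Bigr),$$
followed by projection onto the box. The first coordinate lies between $\nu$ and $\nu+\sqrt\alpha(\tau+\bar t)$, and the last lies in $(0,1]$, so neither is changed by the projection. At the point given by Brouwer's theorem, the choice of $\sigma_\pm$ forces $\alpha\mathbf Eg^2=1$. Then $\alpha\le\alpha\mathbf Eg\le\sqrt\alpha$, so the third coordinate is also unchanged. This gives (5). ∎

*Remark 1.* As $\sigma\to0$ with $\varphi>0$ fixed, $(\xi,\eta)$ tends to $t(q+\rho(1-q),\,q)$. This is the middle segment of an MCP thresholding rule with concavity $\theta$, so $\eta$ is a smoothed MCP rule. Here $\theta\ge1-\sqrt\alpha$, whereas MCP with a common parameter is convex only up to concavity $\lambda_{\min}(Q)\to(1-\sqrt\alpha)^2$ [17].

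### 3.2 The Stability Number

The *stability number* of a fixed point is
$$S:=\min_{\kappa\in\mathbb R}\Bigl\{\frac{\alpha}{\tau^2}\mathbf E\,g(\Delta+\kappa\psi)^2+\theta\kappa^2\Bigr\}=1+M_0-\frac{(M_1+\theta)^2}{M_2+\theta},\tag{7}$$
where
$$M_0=\alpha\mathbf E\,g(Z^2-1),\qquad M_1=\frac\alpha\tau\mathbf E\,gZ\psi,\qquad M_2=\frac\alpha{\tau^2}\mathbf E\,g\psi^2.$$
The second expression in (7) follows by expanding $\Delta+\kappa\psi=\tau Z-(1-\kappa)\psi$.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $\lambda,\nu>0$. There is $\pi_0=\pi_0(\alpha,\lambda,\nu)>0$ such that every fixed point has $S<1$ in each of the following cases:*

1. *$\beta$ is centered Gaussian, or $\beta=0$;*
2. *$\mathbf P(\beta\ne0)\le\pi_0$, with no condition on the nonzero values;*
3. *$\alpha(3+\mathbf E\beta^4/\nu^4)<1$.*

*On the other hand, some choices of $\alpha,\lambda,\nu,\beta$ admit a fixed point with $S>1$.*

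*Proof.* **Case 1.** Here $\xi\sim\mathcal N(0,\omega^2)$ with $r:=\tau^2/\omega^2\le1$. Put $M=\alpha\mathbf E\,\xi g'$. Conditioning on $\xi$ and integrating by parts gives
$$M_0=rM,\qquad M_1=\alpha\omega^{-2}\mathbf E\,g\psi\xi=\alpha\mathbf E(g\psi)'\ge rM_2.$$
Thus $M_0(M_2+\theta)\le M_+(M_1+\theta)$, and it suffices to prove $M<M_1+\theta$. We scale to $t=1$ and use (4).

Suppose that $\rho\le1/3$. We have
$$\bigl(2g(g-1)-\xi g'\bigr)\dot\xi=4g^2q\bigl[q(1-x^2)+x^2(1-q)(2-\rho-\rho x^2)\bigr]\ge0,$$
so $M\le2\theta$ by (6). Also $1-\alpha=\alpha\mathbf E(g^2-1)<2\theta$. Therefore
$$M_1\ge\alpha\omega^{-2}\mathbf E\psi\xi=\alpha\mathbf E\psi'=\theta/\rho-(1-\alpha)>\theta,$$
which proves the inequality.

Suppose that $\rho\ge1/3$. Define the odd function $K(\xi)=\int_0^\xi g^2-g\eta$. Then
$$M_1+\theta-M=\alpha\mathbf E[g^2-(g\eta)']=\alpha\omega^{-2}\mathbf E\,\xi K(\xi).$$
We show that $K>0$ for $\varphi>0$. By (4),
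$$\dot K=g^2\bigl\{q\,[4q-1+x^2(5-8q)]+\rho(1-q)(1-4q-x^2)\bigr\}.$$
For fixed $\varphi$, $K$ is affine in $\rho$, so we need only check the two endpoints. At $\rho=1/3$,
$$\dot K=\tfrac13g^2\bigl[(1-x^2)(1-4q)^2+8x^2q(1-q)\bigr]>0.$$
At $\rho=1$,
$$\sigma\frac{dK}{d\varphi}=\frac{(1-2q)(1-4q)}{1+x^2}.$$
This is negative only on $(\pi/6,\pi/4)$, where its integral is at least $-\pi/96$. Its integral over $(0,\pi/6)$ is at least $\frac12(\pi/6-\sqrt3/8)>\pi/96$. Hence $K>0$ at this endpoint too.

**Case 2.** Suppose there are laws with $\mathbf P(\beta\ne0)\to0$ and fixed points with $S\ge1$. The estimates in Proposition 1 place every fixed point in the box used there. That box can be chosen uniformly over laws with $\mathbf P(\beta=0)\ge1/2$. Moreover $\rho\ge\theta$ by (5). Pass to a convergent subsequence of fixed points.

The functions $g,\eta',\psi$ are uniformly bounded, and $\Delta=\tau Z-\psi$. The event $\beta\ne0$ therefore contributes a vanishing amount to each expectation in (5) and (7). The limit is a fixed point for $\beta=0$ with $S\ge1$, contrary to Case 1.

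**Case 3.** Since $\eta$ lies between $0$ and $\xi$, we have $\Delta^4\le\beta^4+\tau^4Z^4$. Taking $\kappa=0$ in (7) and applying Cauchy–Schwarz gives $S^2\le\alpha(3+\mathbf E\beta^4/\nu^4)$.

**An unstable example.** Take $\sigma=t=1$ and $\beta\equiv2\tau$, with $\tau$ large. For $\rho\in[0,1]$ set $\alpha=1/\mathbf Eg^2$ and $\theta=\alpha\mathbf E\,g(g-1)$. By the intermediate value theorem, choose $\rho$ with $\rho=\theta/(\theta+\alpha\mathbf E(g-\eta'))$. Set $\lambda=\theta/2$.

Uniformly in $\rho$, we have $g-1=O(\xi^{-2})$ and $\psi=O(|\xi|^{-3})$ at infinity. Integrating in $\xi$, with $Z=\xi/\tau-2$, shows that $\theta$ and $1-\alpha$ are of exact order $1/\tau$ as $\tau\to\infty$. It also gives $M_1,M_2=O(\tau^{-2})$ and
$$\frac{M_0}{\theta}=\frac{3\int(g-1)\,d\xi}{\int g(g-1)\,d\xi}+o(1)\ge\frac3{\bar g}+o(1)>2.$$
Finally, $\nu^2:=\tau^2-\alpha\mathbf E\Delta^2=(1-\alpha)\tau^2+O(1)$ is positive. Thus (5) holds, and $S-1=M_0-(1+o(1))\theta>0$. ∎

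## 4 The Semidefinite Relaxation under Gaussian Design

**Theorem 3.** *Take any fixed point, let $\xi=\beta+\tau Z$, and put*
$$\zeta_*=\frac{\theta^2\tau^2}{2\rho^2}+\alpha\lambda\,\mathbf E\,q(2-q).$$

1. *For every $\epsilon>0$, w.h.p. $\zeta_{SDP}/n\le\zeta_*+\epsilon$.*
2. *If $S<1$, then*
$$\frac{\zeta_{SDP}}n\to\zeta_*,\qquad \frac{\|b^*-\beta^0\|^2}{p}\to\frac{\tau^2-\nu^2}{\alpha},\qquad \frac1p\sum_i f(\beta^0_i,b^*_i,z^*_i)\to\mathbf Ef\bigl(\beta,\eta(\xi),q(\xi)\bigr)$$
*for every bounded measurable $f$ that is uniformly Lipschitz in its last two arguments. Moreover, there is $c>0$ such that w.h.p. $\zeta_{L0}\ge\zeta_{SDP}+cn$.*
3. *If $S>1$, there is $c>0$ such that w.h.p. $\zeta_{SDP}/n\le\zeta_*-c$.*

The proof occupies the rest of this section. We construct a primal solution and an approximate dual solution with the same value. The number $S$ decides whether the latter is feasible.

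### 4.1 An Adaptive Representation of the Data

Let $\bar X=[X,\ \varepsilon/\sqrt n]$ and $\bar Q=\bar X^T\bar X$. Since $Xb-y=\bar X(b-\beta^0,-\nu\sqrt n)$, both optimization problems depend only on $(\beta^0,\bar Q)$.

Let $H_0,H_1,\dots$ be independent standard normals, independent of $\beta$. Consider pairs $u=(f,r)$, where $r\in\mathbb R$ and $f$ is a square-integrable function of $\beta$ and finitely many $H_j$. We identify $f$ with $(f,0)$ and use the inner product
$$\langle(f,r),(\tilde f,\tilde r)\rangle=\alpha\mathbf Ef\tilde f+r\tilde r.$$
Take independent vectors $h_j\sim\mathcal N(0,I_{p+1})$, independent of $\beta^0$. The *sample* $[u]\in\mathbb R^{p+1}$ has entries $f(\beta_i^0,h_{0,i},h_{1,i},\dots)/\sqrt n$ for $i\le p$, and last entry $r$. By the law of large numbers, $[u]^T[\tilde u]\to\langle u,\tilde u\rangle$. We identify $v\in\mathbb R^p$ with $(v,0)$.

An orthonormal sequence $u_1,\dots,u_m$ is *adapted* if $u_j$ depends only on $\beta,H_0,\dots,H_{j-1}$. Any $u$ depending only on $\beta,H_0,\dots,H_m$ can be brought into the span by appending one element. We use Gram–Schmidt, or append $H_m/\sqrt\alpha$ if $u$ is already in the span. We call this *adjoining* $u$.

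**Lemma 2.** *Let $u_1,\dots,u_m$ be adapted. Without changing the law of $(\beta^0,\bar Q)$, we may assume that, in operator norm,*
$$\bar Q=\sum_{j=1}^m[u_j-H_j][u_j-H_j]^T+\frac1nPG^TGP+o(1).\tag{8}$$
*Here $G$ is an $(n-m)\times(p+1)$ standard Gaussian matrix independent of $\beta^0$ and the $h_j$. The orthogonal projection $P$ is determined by $\beta^0,h_0,\dots,h_{m-1}$, annihilates each $[u_j]$, and equals $I-\sum_j[u_j][u_j]^T+o(1)$.*

*Proof.* Apply Gram–Schmidt to the samples $[u_j]$, completing measurably in degenerate cases. This gives orthonormal vectors $e_j=[u_j]+o(1)$, with $e_j$ determined by $\beta^0,h_0,\dots,h_{j-1}$. Let $P_j$ project onto the orthogonal complement of $e_1,\dots,e_j$. Take further independent variables $\chi_j\geq0$, with $\chi_j^2$ chi-squared on $n-j+1$ degrees of freedom. Define
$$a_j=\frac{\chi_je_j-P_jh_j}{\sqrt n},\qquad \bar Q=\sum_{j=1}^m a_ja_j^T+\frac1nP_mG^TGP_m.$$

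Let $W$ be a standard Gaussian matrix and $e$ a fixed unit vector. Rotate the rows of $W$ so that $We$ points along the first axis. The restriction of $W$ to $e^\perp$ remains standard Gaussian and independent of $\|We\|$. This is one step of the Bartlett decomposition.

Apply this step for $j=m,\dots,1$, conditionally on $\beta^0$ and the variables of index below $j$. It shows that $n\sum_{l\ge j}a_la_l^T+P_mG^TGP_m$ is conditionally Wishart on the range of $P_{j-1}$, with $n-j+1$ degrees of freedom. The case $j=1$ gives the required law. Finally, $e_l^Th_j$ is standard normal for $l\le j$, so $a_j=[u_j-H_j]+o(1)$. ∎

For $u$ in the span of the sequence, define the Gaussian variables
$$\mathcal Iu=\sum_{j=1}^m\langle u,u_j\rangle H_j,\qquad \mathcal Ju=\sum_{j=1}^m\langle u,H_j\rangle H_j.$$
They do not change when the sequence is extended. By orthonormality and (8),
$$\mathbf E[\mathcal Iu\,\mathcal I\tilde u]=\langle u,\tilde u\rangle,\qquad [u]^T\bar Q[u]\to\mathbf E(\mathcal Iu-\mathcal Ju)^2.\tag{9}$$

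### 4.2 An Approximate Stationary Point

Start from $Z_0=H_0$. For $l=1,\dots,k$, adjoin
$$d_l=\tau^{-1}\bigl(\eta(\beta+\tau Z_{l-1})-\beta,\ -\nu\bigr)$$
and set $Z_l=\mathcal Id_l$. By (5) and induction, $\|d_l\|=1$, and $Z_l$ is standard normal and independent of $\beta$.

Jointly Gaussian standard normals $U,\tilde U$ satisfy
$$\mathbf E(f(U)-f(\tilde U))^2\le\mathbf Ef'(U)^2\cdot\mathbf E(U-\tilde U)^2$$
for Lipschitz $f$. This follows from the Hermite expansion and the inequality $1-r^j\le j(1-r)$ for $|r|\le1$. Applying it conditionally on $\beta$ gives
$$\mathbf E(Z_{l+1}-Z_l)^2=\|d_{l+1}-d_l\|^2\le\alpha\mathbf E\eta'^2\cdot\mathbf E(Z_l-Z_{l-1})^2.$$
Lemma 1 gives $\alpha\mathbf E\eta'^2<\alpha\mathbf Eg^2=1$. Hence $\|d_k-d_{k-1}\|\to0$ as $k\to\infty$.

We write $o_*(1)$ for a quantity that is below any prescribed tolerance w.h.p., for each sufficiently large fixed $k$. From now on $k\ge2$ and $Z=Z_{k-1}$, and the scalar functions are evaluated at $\xi=\beta+\tau Z$. Put $d=d_k=(\Delta,-\nu)/\tau$.

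Call a linear combination $\Gamma$ of $H_1,H_2,\dots$ *transverse* if $\mathbf E\Gamma Z=0$. It is then independent of $(\beta,Z)$. For a function $f$ of $(\beta,Z)$ and a transverse $\Gamma$, Gaussian conditioning gives
$$\mathcal Jf=\langle f,Z\rangle Z,\qquad \mathcal J(g\Gamma)=(1-\theta)\Gamma,\tag{10}$$
once these elements have been adjoined.

Let $\hat b_i,\hat z_i,w_i,g_i,\delta_i$ be the values of $\eta,q,w,g,\delta$ at the $i$th sample point, and put $D=\operatorname{diag}(\delta_i)$. The triples $(\beta_i^0,\hat b_i,\hat z_i)$ are independent copies of $(\beta,\eta,q)$.

**Lemma 3.** *In the representation (8), for any adapted extension of this sequence,*
$$\frac{\|X\hat b-y\|^2}{n}=\frac{\theta^2\tau^2}{\rho^2}+o_*(1),\qquad \Bigl\|\frac{X^T(X\hat b-y)}{\sqrt n}+\frac\theta\rho[\psi]\Bigr\|=o_*(1).$$

*Proof.* Integration by parts and (5) give $\mathcal Jd=(1-\theta/\rho)Z$. Thus
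$$W:=\mathcal Id-\mathcal Jd=(\theta/\rho)Z+\mathcal I(d-d_{k-1}).$$
Since $(\hat b-\beta^0,-\nu\sqrt n)=\tau\sqrt n\,[d]$, the first claim follows from (9). By (8),
$$\bar Q[d]=[\mathcal I^{-1}W-W]+o(1)=(\theta/\rho)[d-Z]+o_*(1).$$
The function component of $d-Z$ is $-\psi/\tau$, which gives the second claim. ∎

### 4.3 Primal Solutions

*Proof of Theorem 3, parts 1 and 3.* Let the current sequence have length $m\ge k$. For finitely many $j\ge m$, append $u_{j+1}=gH_j$. The sequence remains adapted because $\alpha\mathbf Eg^2=1$ and $H_j$ is independent of $g,u_1,\dots,u_j$.

Choose $R$ disjoint blocks $J_1,\dots,J_R$, each consisting of $R$ consecutive such indices $j$. Put
$$V_a=\frac g{\sqrt R}\sum_{j\in J_a}H_j,\qquad \Sigma=\frac{nt^2\sigma^2}{R}\sum_{a=1}^R[V_a][V_a]^T.$$
Since $(\mathcal I-\mathcal J)(gH_j)=H_{j+1}-(1-\theta)H_j$, equation (9) gives
$$[V_a]^TQ[V_a]\to\theta^2+2(1-\theta)/R.$$
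Each $\Sigma_{ii}$ is the sampled value of $s^2$ times an independent $\chi^2_R/R$ variable.

Take $b=\hat b$, $B=\hat b\hat b^T+\Sigma$ and $z_i=\hat b_i^2/B_{ii}$. This point is feasible. Letting $n$, then $R$, then $k$ tend to infinity, its value divided by $n$ tends to
$$\frac{\theta^2\tau^2}{2\rho^2}+\lambda\theta\sigma^2+\alpha\lambda\mathbf Eq.$$
By (6) this equals $\zeta_*$, which proves part 1.

For part 3, we construct a descent direction before appending the blocks. Let $\kappa$ attain the minimum in (7), and put $f=g(\Delta+\kappa\psi)/\tau$. Optimality of $\kappa$ gives
$$\langle f,\psi/\tau\rangle=-\theta\kappa,\qquad \langle f,d\rangle=S,\qquad \alpha\mathbf E(f^2/g)=S-\theta\kappa^2.\tag{11}$$
Adjoin $f$, and let $\Gamma_1$ be $\mathcal If$ minus its projection on $Z$. For $l=1,\dots,T$, adjoin $g\Gamma_l$, and let $\Gamma_{l+1}$ be $\mathcal I(g\Gamma_l)$ minus its projection on $Z$.

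Note that $\mathbf E[Z\,\mathcal Iu]=\langle d_{k-1},u\rangle$, and that
$$\langle d,g\Gamma_l\rangle=\langle f,g\Gamma_l\rangle=0,\qquad \langle g\Gamma_l,g\Gamma_j\rangle=\mathbf E\Gamma_l\Gamma_j.$$
Consequently, for fixed $T$ and up to errors vanishing as $k\to\infty$,
$$\mathcal If=SZ+\Gamma_1,\qquad \mathcal I(g\Gamma_l)=\Gamma_{l+1},$$
and the $\Gamma_l$ are uncorrelated with common variance $A=\|f\|^2-S^2$.

Set $r_l=1-l/T$ and $v=f+g\sum_{l=1}^Tr_l\Gamma_l$. By (10) and (11), with errors of the same kind,
$$(\mathcal I-\mathcal J)v=\theta\kappa Z+\sum_{l=1}^T\bigl(r_{l-1}-(1-\theta)r_l\bigr)\Gamma_l.$$
We use $\alpha\mathbf E\delta g^2=\theta^2$ and the identity
$$(r-(1-\theta)\tilde r)^2=\theta r^2-\theta(1-\theta)\tilde r^2+(1-\theta)(r-\tilde r)^2.$$
As $k\to\infty$, they give
$$\begin{aligned}\mathbf E((\mathcal I-\mathcal J)v)^2&\to\theta^2\kappa^2+A\Bigl(\theta+\theta^2\sum_{l=1}^Tr_l^2+\frac{1-\theta}T\Bigr),\\ \alpha\mathbf E\delta v^2&\to\theta\|f\|^2-\theta(S-\theta\kappa^2)+A\theta^2\sum_{l=1}^Tr_l^2.\end{aligned}$$
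The difference of these limits is $\theta S(1-S)+A(1-\theta)/T$. If $S>1$, fix $T$ so that it equals $-c_0<0$.

Now repeat the first construction with $\epsilon n[v][v]^T$ added to $\Sigma$. We have
$$\frac{\lambda\eta^2}{\eta^2+s^2+\epsilon v^2}\le\lambda q-\frac\epsilon2\delta v^2+\frac{\lambda\epsilon^2v^4}{(t\sigma)^4},$$
and $\mathbf Ev^4$ is bounded uniformly in $k$. The limiting value is therefore at most $\zeta_*-c_0\epsilon/2+O(\epsilon^2)$. A small $\epsilon$ proves part 3. ∎

### 4.4 A Dual Certificate

We need the following comparison inequality.

**Theorem 4** (Gordon [9]; see also [18]). *Let $G$ be a standard Gaussian matrix, and let $\gamma,h$ be independent standard Gaussian vectors of matching dimensions. For a fixed matrix $P$, a compact set $\mathcal K$ and a continuous function $\Phi$,*
$$\mathbf P\bigl(\exists v\in\mathcal K:\ \|GPv\|<\Phi(v)\bigr)\le2\,\mathbf P\bigl(\exists v\in\mathcal K:\ \|\gamma\|\|Pv\|-h^TPv\le\Phi(v)\bigr).$$

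We show that $Q-D$ is nearly positive semidefinite. This alone does not locate $b^*$, because $Q-D$ has many nearly null directions. We also show that every such direction makes many of the products $w_ib_i$ negative, which is incompatible with near optimality. For $\epsilon>0$ define
$$N(v)=\frac1n\sum_i\bigl(1+\epsilon\sqrt n\,w_iv_i\bigr)_-,\qquad N_0=\alpha\mathbf E(1+\epsilon wg\Gamma)_-,$$
where $\Gamma$ is a standard normal independent of $\xi$. Since $w\ne0$ almost surely, $N_0>0$.

**Proposition 2.** *Suppose $S<1$, and use (8) with $m=k$. There is $c_1>0$, independent of $k$, such that uniformly over unit vectors $v\in\mathbb R^p$,*
$$v^T(Q-D)v\ge c_1(N_0-N(v))_+^2-o_*(1).$$

*Proof.* We first prove the inequality with $v^TQv$ replaced by
$$Y(v)=Y_0(v)+\bigl(\|Pv\|-[H_{k+1}]^Tv\bigr)_+^2,\qquad Y_0(v)=\sum_{j=1}^k\bigl([u_j]^Tv-[H_j]^Tv\bigr)^2.$$
Rotate the $k$ terms of $Y_0$ by a deterministic orthogonal matrix so that the first becomes $([d_{k-1}]^Tv-[Z]^Tv)^2$. The Gaussian variables in the other $k$ terms of $Y$ are then independent transverse standard normals $\Gamma_1,\dots,\Gamma_k$. To those terms apply
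$$(a-h)^2\ge\theta a^2-\frac{\theta}{1-\theta}h^2,$$
which also holds with $(a-h)_+^2$ on the left when $a\ge0$. The corresponding values of $a^2$ sum to $1-([d_{k-1}]^Tv)^2+o(1)$. Replacing $d_{k-1}$ by $d$, we obtain
$$Y(v)\ge\theta+\frac{([\psi]^Tv)^2-\theta([\Delta]^Tv)^2}{\tau^2}-\frac\theta{1-\theta}\sum_{j=1}^k([\Gamma_j]^Tv)^2-o_*(1).$$

Write $v_i=\sqrt{g_i}\,\omega_i$, and set
$$f_j=\sqrt{\frac g{1-\theta}}\,\Gamma_j,\qquad f_\psi=\frac{\sqrt g\,\psi}\tau,\qquad f_\Delta=\frac{\sqrt g\,\Delta}\tau.$$
The $f_j$ are orthonormal, and are orthogonal to $f_\psi$ and $f_\Delta$. Let $\omega_\perp$ be the component of $\omega$ orthogonal to all $[f_j]$. Since $\theta-\delta_i=\theta/g_i$,
$$Y(v)-v^TDv\ge\theta\|\omega_\perp\|^2+([f_\psi]^T\omega_\perp)^2-\theta([f_\Delta]^T\omega_\perp)^2-o_*(1).$$
Write $f_\Delta=(f_\Delta+\kappa f_\psi)-\kappa f_\psi$, with $\kappa$ optimal in (7). Cauchy–Schwarz gives
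$$\theta([f_\Delta]^T\omega_\perp)^2\le(S+o(1))\bigl(\theta\|\omega_\perp\|^2+([f_\psi]^T\omega_\perp)^2\bigr).$$
With $\mathcal L=\operatorname{span}\{[g\Gamma_j]\}$, it follows that
$$Y(v)-v^TDv\ge\frac{\theta(1-S)}{\bar g}\operatorname{dist}(v,\mathcal L)^2-o_*(1).\tag{12}$$

The function $N$ is $(\epsilon/t)$-Lipschitz, and the $g\Gamma_j$ are orthonormal. The law of large numbers on a finite net therefore gives $N=N_0+o(1)$ uniformly on the unit sphere of $\mathcal L$. A unit vector $v$ is within $2\operatorname{dist}(v,\mathcal L)$ of that sphere, so
$$\operatorname{dist}(v,\mathcal L)\ge\frac t{2\epsilon}(N_0-N(v))_+-o(1).$$
Together with (12), this proves the inequality for $Y$.

To transfer it, fix a tolerance $\epsilon_1>0$ and put
$$\Psi(v)=v^TDv+c_1(N_0-N(v))_+^2-Y_0(v)-\epsilon_1.$$
Condition on $\beta^0,h_0,\dots,h_k$, which determine $\Psi$ and $P$. Apply Theorem 4 with $h=h_{k+1}$, with $\mathcal K$ the set of unit vectors in $\mathbb R^p$ where $\Psi\ge0$, and with $\Phi=\sqrt{n\Psi}$. Uniformly in $v$,
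$$n^{-1/2}\bigl(\|\gamma\|\|Pv\|-h^TPv\bigr)=\|Pv\|-[H_{k+1}]^Tv+o(1).$$
For large $k$, the inequality for $Y$ thus makes the probability on the right of Theorem 4 tend to zero. Hence w.h.p. $\|GPv\|^2/n\ge\Psi(v)$ for all unit $v$, the inequality being trivial outside $\mathcal K$. Equation (8) completes the proof. ∎

*Proof of Theorem 3, part 2.* Define
$$L(b)=\tfrac12\|Xb-y\|^2+\lambda\sum_i(2w_ib_i-w_i^2b_i^2),\qquad R_i=z_i-2w_ib_i+w_i^2B_{ii}.$$
For a feasible point with $z\le1$, the $2\times2$ constraints imply
$$R_i\ge2(w_ib_i)_-,\qquad R_i\ge z_iR_i\ge(z_i-w_ib_i)^2.\tag{13}$$
With $v=b-\hat b$, we have the exact identity
$$F=L(\hat b)+\nabla L(\hat b)^Tv+\tfrac12v^T(Q-D)v+\tfrac12\langle Q-D,\Sigma\rangle+\lambda\sum_iR_i.$$
Since $w\eta=q$ and $2\lambda w(1-q)=(\theta/\rho)\psi$, Lemma 3 gives
$$L(\hat b)/n=\zeta_*+o_*(1),\qquad \|\nabla L(\hat b)\|/\sqrt n=o_*(1).$$

Consider feasible points with $z\le1$ and $F\le n(\zeta_*+1)$. By part 1, they include the optimum w.h.p. Since $\lambda_{\min}(Q)\to(1-\sqrt\alpha)^2$, they satisfy $\|v\|^2+\operatorname{tr}\Sigma\le Cn$, with $C$ independent of $k$. Proposition 2 now yields, uniformly over these points,
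$$\frac Fn\ge\zeta_*+\frac{c_1\|v\|^2}{2n}\bigl(N_0-N(v/\|v\|)\bigr)_+^2+\frac\lambda n\sum_iR_i-o_*(1),\tag{14}$$
where the second term is zero if $v=0$. With part 1, this proves $\zeta_{SDP}/n\to\zeta_*$.

Suppose $\|v\|\ge\epsilon\sqrt n$. As $w_ib_i=\hat z_i+w_iv_i\le1+w_iv_i$, (13) gives $\sum_iR_i\ge2nN(v/\|v\|)$. The second and third terms of (14) then sum to at least
$$\min_{a\ge0}\bigl\{\tfrac12c_1\epsilon^2(N_0-a)_+^2+2\lambda a\bigr\}>0.$$
Hence there is $\epsilon_2>0$ such that, for large $k$ and w.h.p., every feasible point with $z\le1$ and $F\le n(\zeta_*+\epsilon_2)$ has $\|v\|\le\epsilon\sqrt n$ and $\sum_iR_i\le\epsilon^2n$. By (13) and $|w_i|\le1/t$, such a point satisfies
$$\|b-\hat b\|\le\epsilon\sqrt n,\qquad \|z-\hat z\|\le(1+1/t)\,\epsilon\sqrt n.\tag{15}$$

The optimum is almost surely unique by Theorem 1, and its joint law with $\beta^0$ does not depend on $k$. Since $\epsilon$ is arbitrary, (15) and the law of large numbers for $(\beta_i^0,\hat b_i,\hat z_i)$ prove the other two limits.

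Finally, $0<q<1$ almost surely, so w.h.p. $\hat z$ is at distance at least $c_2\sqrt n$ from $\{0,1\}^p$, for some $c_2>0$. For small $\epsilon$, (15) therefore excludes every binary $z$. Thus $\zeta_{L0}>n(\zeta_*+\epsilon_2)$ w.h.p. ∎

## 5 Consequences for Selection and Rounding

**Corollary 1.** *Suppose that a fixed point has $S<1$, as in any of the three cases of Theorem 2.*

1. *W.h.p. all $p$ coefficients $b_i^*$ are nonzero.*
2. *The empirical law of the optimal perspective parameters $\delta_i^*$ converges weakly to the law of $\theta x(\xi)^2$.*
3. *Suppose $0<\mathbf P(\beta=0)<1$. Selecting the variables with $z_i^*>1/2$ has limiting false and true positive rates*
$$\mathbf P(\tau|Z|>\xi_0)\quad\text{and}\quad\mathbf P(|\beta+\tau Z|>\xi_0\mid\beta\ne0),\qquad \xi_0=\frac t2\Bigl[(1+\rho)\sqrt{1+\sigma^2}+(1-\rho)\sigma\Bigr].$$
4. *Under the same assumption, one draw of the Goemans–Williamson rounding of [7] has limiting expected false and true positive rates*
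$$\tfrac2\pi\mathbf E|\varphi(\tau Z)|\quad\text{and}\quad\tfrac2\pi\mathbf E\bigl[|\varphi(\xi)|\mid\beta\ne0\bigr].$$

*Proof.* The gap in Theorem 3 excludes the first alternative of Theorem 1, which gives part 1.

In the dual of (SDP), the multiplier of the $i$th $2\times2$ constraint has diagonal $(\lambda,\delta_i^*/2)$; see [7]. Complementary slackness gives $\delta_i^*=2\lambda(z_i^*/b_i^*)^2$ when $b_i^*\ne0$. Part 2 follows from the continuous mapping theorem, since $\eta\ne0$ almost surely.

For part 3, $\xi_0$ is the value of $\xi$ at $\varphi=\pi/4$, and $\xi$ has no atoms.

In the rounding, the unit vector of variable $i$ has inner product $2z_i^*-1$ with the reference vector. The variable is therefore selected with probability $\frac2\pi\arcsin\sqrt{z_i^*}$, which gives part 4. ∎

## 6 Conclusions

For generic data, the optimal perspective relaxation produces a zero coefficient only when it solves the best subset problem. Under proportional Gaussian designs with $S<1$, it has a gap of order $n$ and acts as a smoothed MCP rule on the signal plus Gaussian noise. Four scalar equations determine its value, its risk and the error rates obtained by rounding it.

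Our description is not complete for every signal law. When $S>1$ we prove that the scalar formula is too large, but we do not identify the limit. The case $S=1$ is undecided. The sparsity level $\pi_0$ comes from compactness and is not explicit, although (7) can be checked for any given law by scalar integration. Ridge-stabilized problems with $p>n$ and correlated designs remain open.
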